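# A Necessary and Sufficient Excitation Condition for Almost Sure Stability of LMS with Gram-Homogeneous Signals

Claude

*Autonomous unpublished manuscript*

**Abstract**—We characterize the almost sure asymptotic stability of LMS in a separable Hilbert space, for a class of signals that need not be stationary, mixing, or persistently exciting. The law of the Gram matrix of the regressors $\phi_k$ is assumed to be absolutely continuous with respect to a shift-invariant measure, possibly infinite, under which $\|\phi_0\|^2$ is integrable. The step-sizes $\gamma_k$ are assumed to be comparable to a deterministic sequence with nondecreasing concave reciprocal, such as $k^{-a}$ with $0\le a\le1$, and to satisfy $\limsup\gamma_k\|\phi_k\|^2<2$. We prove that LMS is then stable from every initial time if and only if $\sum_k\gamma_k|\phi_k^*x|^2=\infty$ for every $x\ne0$. The proof rests on a deterministic, dimension-free inequality for LMS with decreasing step-sizes. As applications, we obtain a criterion for null recurrent signals, an integral test for kernel LMS driven by a stable random walk, and a capacity criterion that extends the Kwapień–Mycielski theorem to decreasing step-sizes.

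**Index Terms**—Excitation, Kaczmarz algorithm, kernel LMS, LMS algorithm, nonstationary signals, stability.

## I. INTRODUCTION

### A. The Contribution

Let $H\neq\{0\}$ be a real or complex separable Hilbert space, with inner product written $\phi^*x$. Given regressors $\phi_k\in H$ and scalar observations $y_k$, the least mean squares (LMS) algorithm is

$$x_{k+1}=x_k+\gamma_k\phi_k(y_k-\phi_k^*x_k),\qquad \gamma_k>0. \tag{1}$$

Its errors propagate through the operators

$$\beta_\gamma(n,k)=(I-\gamma_{n-1}F_{n-1})\cdots(I-\gamma_kF_k),\qquad F_k=\phi_k\phi_k^*, \tag{2}$$

with $\beta_\gamma(k,k)=I$. We call LMS *stable* along a sample path if

$$\lim_{n\to\infty}\|\beta_\gamma(n,k)x\|=0,\qquad\forall x\in H,\ \forall k\ge0. \tag{3}$$

How little excitation is enough for (3)? When $\limsup\gamma_k\|\phi_k\|^2<2$, a direction that receives only a finite amount of weighted energy is hardly corrected after a late initial time. It is therefore necessary that

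$$\sum_{k=0}^\infty\gamma_k|\phi_k^*x|^2=\infty,\qquad\forall x\neq0. \tag{4}$$

For arbitrary signals, (4) is not sufficient. Take $H=\mathbb R^2$ and $\gamma_k=1$, and let $\phi_k$ be the unit vector at angle $\log(k+1)$. Then (4) holds. But after the first step, the norm of the error is multiplied successively by the numbers $\cos\log\frac{k+2}{k+1}$, whose product is positive.

This paper shows that (4) is *necessary and sufficient*, for almost every sample path, under two restrictions. They are stated precisely in Section II-A.

- *The Gram matrix $(\phi_j^*\phi_k)$ is homogeneous in time.* Its law is dominated by a shift-invariant measure under which $\|\phi_0\|^2$ is integrable. That measure may be infinite, and the regressors themselves may drift away forever.
- *The step-sizes are regular and eventually nonexpansive.* They are comparable to a sequence with nondecreasing concave reciprocal, and $\limsup\gamma_k\|\phi_k\|^2<2$. Within these limits they may depend on the data in any way.

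No mixing condition is imposed, the dimension may be infinite, and the series in (4) may diverge arbitrarily slowly.

The criterion is most informative for signals that revisit each direction less and less often. For such signals the classical requirement $\sum\gamma_k=\infty$ is no longer adequate. The following are special cases of the results in Section III.

- Gaussian-kernel LMS with a constant step-size in $(0,1]$, driven by a Gaussian random walk in $\mathbb R^m$, is stable exactly when $m\le2$.
- For the same algorithm with $m=1$ and independent Gaussian measurement noise, no step-size $(k+1)^{-a}$, $0\le a\le1$, gives convergence in norm from all initial conditions. A step-size of order $1/(\sqrt k\log k)$ does.
- For harmonic regressors whose spectral measure is the middle-third Cantor measure, the step-size $(k+1)^{-a}$, $0\le a\le1$, is stabilizing exactly when $a\le1-\log2/\log3$.

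### B. Earlier Work

Guo, Ljung, and Wang [1] proved that persistence of excitation is necessary and sufficient for $L_p$-exponential stability of finite-dimensional LMS with small constant step-size. Their signals are obtained by stable time-varying filtering of a $\phi$-mixing source with Gaussian-type tails. The bounded case had been treated in [2], and unbounded Markov signals were later treated in [3].

The present paper takes up the question of [1], an exact excitation condition, for signals that have no mixing and may have no persistent excitation. Exponential moment stability is too much to ask there. For example, [4] shows that dependence alone can destroy all stationary moments of LMS. We therefore work with (3). Our theorem does not contain that of [1]: it gives no exponential rate, and it does not cover general time-varying filters or unnormalized unbounded signals at constant step-size.

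For ergodic signals in finite dimension, pathwise stability goes back to Bitmead and Anderson [5]; see [4] for a recent version requiring only finite variance. Without persistent excitation, the conditions in [6] and [7] restrict the growth of a condition number or require sufficiently informative time windows. They are stronger than (4).

In infinite dimension, LMS is known as kernel LMS [8] or online gradient descent [9], and the basic theory assumes independent data. Chen, Li, and Zhang [10] allow dependent nonstationary data. They analyze a regularized algorithm under a persistence condition on windows of fixed length, which fails for a random walk.

The closest exact result is due to Kwapień and Mycielski [11]. They consider a complete sequence of unit vectors with a deterministic Toeplitz Gram matrix and $\gamma_k=1$. They prove convergence from time zero if and only if the spectral measure is singular or is normalized Lebesgue measure. Other constant step-sizes are treated in [12]. These proofs use inner functions, and so depend on the step-size being constant and the Gram matrix being Toeplitz. We assume neither.

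Several ingredients below are known. The triangular part of the Gram matrix was used in [11] and [13]. Lemma 2 is a form of the $H^\infty$ inequality for LMS [14]. Lemma 1 collects facts about negative definite functions, in the spirit of Pólya and Schoenberg [15]. The Leibniz estimate in Lemma 4 is standard for noncommutative Dirichlet forms [16]. To our knowledge, Theorem 1, the comparison with least squares in Lemma 4, and the resulting criterion are new.

## II. THE MAIN RESULTS

### A. Notations

1) For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_2$ is the Hilbert–Schmidt norm. The entrywise product of matrices is $A\circ B$, and $A\preceq B$ means that $B-A$ is positive semidefinite.

2) Let $\mathcal M$ be the set of deterministic positive sequences $\mu=\{\mu_k\}_{k\ge0}$ for which

$$g_k\triangleq1/\mu_k\quad\text{is nondecreasing and concave.}$$

This set contains $c(k+1)^{-a}$ for $c>0$ and $0\le a\le1$. It is closed under shifts and positive multiples. We put $g_{-k}=g_k$ and $\mu_{-k}=\mu_k$, and write $[g]$ and $[\mu]$ for the Toeplitz matrices with entries $g_{s-r}$ and $\mu_{s-r}$.

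3) Along a given sample path, a step-size sequence $\gamma$ is *$\mu$-admissible* if

$$0<\liminf_k\frac{\gamma_k}{\mu_k}\le\limsup_k\frac{\gamma_k}{\mu_k}<\infty,\qquad\limsup_k\gamma_k\|\phi_k\|^2<2. \tag{5}$$

For such $\gamma$, condition (4) is the same as

$$\sum_{k=0}^\infty\mu_k|\phi_k^*x|^2=\infty,\qquad\forall x\ne0. \tag{6}$$

4) Let $\Gamma$ be the space of positive semidefinite arrays $G=(G_{jk})_{j,k\ge0}$, with the shift $(TG)_{jk}=G_{j+1,k+1}$. A random signal $\{\phi_k\}$ is *Gram-homogeneous* if there is a measure $Q$ on $\Gamma$, finite or infinite, such that

$$Q\circ T^{-1}=Q,\qquad\int G_{00}\,dQ<\infty,\qquad\operatorname{Law}\big((\phi_j^*\phi_k)_{j,k\ge0}\big)\ll Q. \tag{7}$$

The following signals are Gram-homogeneous.

- Stationary or cyclostationary signals with finite second moments.
- Signals $\phi_k=\phi(u_k)$, where $\{u_k\}$ is a Markov chain with a $\sigma$-finite invariant measure $\pi$, the law of $u_0$ is absolutely continuous with respect to $\pi$, and $\int\|\phi\|^2d\pi<\infty$. Here $Q$ is the image of the path measure with initial measure $\pi$.
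- Signals $\phi_k=\kappa(\cdot-u_k)$ in the reproducing kernel space of a continuous translation-invariant kernel, where $\{u_k\}$ has stationary increments. Indeed, $\phi_j^*\phi_k=\kappa(u_j-u_k)$.
- Orbits $\phi_k=U^k\phi_0$ of a fixed vector under a fixed unitary operator.

### B. The Main Results

We begin with a deterministic theorem. Fix $\mu\in\mathcal M$, and define the response of LMS to an impulse at time zero by

$$c_0=1,\quad Y_0=\phi_0,\qquad c_j=-\mu_j\phi_j^*Y_{j-1},\quad Y_j=Y_{j-1}+c_j\phi_j. \tag{8}$$

Thus $Y_j=\beta_\mu(j+1,1)\phi_0$. Let $c_j^{(s)}$ and $Y_j^{(s)}$ be the same quantities for the signal $\phi_s,\phi_{s+1},\ldots$. The step-size sequence is *restarted* for each $s$.

Fix a horizon $n$. Call $s\in\{0,\ldots,n-1\}$ *regular* if $\mu_{t-s}\|\phi_t\|^2\le1$ for $s\le t<n$. Define an $n\times n$ matrix $K$ and two operators with columns in $H$ by

$$K_{ts}=\begin{cases}c^{(s)}_{t-s},&s\text{ regular and }t\ge s,\\0,&\text{otherwise,}\end{cases}\qquad\Phi=[\phi_0,\ldots,\phi_{n-1}],\qquad X=\Phi K. \tag{9}$$

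Column $s$ of $X$ is $X_s=Y^{(s)}_{n-1-s}$ if $s$ is regular, and is zero otherwise.

**Theorem 1:** For every $\mu\in\mathcal M$, every $n$, and arbitrary $\phi_0,\ldots,\phi_{n-1}\in H$,

$$\|K\|\le2,\qquad\big\|[\mu]\circ(X^*X)\big\|\le4. \tag{10}$$

The proof is in Section IV.

*Remark 1:* For constant step-size, (10) expresses the usual energy balance of a single linear system. For decreasing step-sizes, each column of $K$ comes from a different system, because at a given time the restarted algorithms use different step-sizes. Concavity of $1/\mu_k$ supplies a joint energy balance for all of them.

Our main result is the following.

**Theorem 2:** Let $\{\phi_k\}$ be Gram-homogeneous and let $\mu\in\mathcal M$. There is an event of probability one on which the following holds for every $\mu$-admissible $\gamma$: LMS is stable in the sense of (3) *if and only if* (6) holds.

The proof is also in Section IV.

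*Remark 2:* Unbounded signals are allowed when the step-size decreases. Suppose the $\|\phi_k\|$ are identically distributed, $0<a\le1$, and $E\|\phi_0\|^{2/a}<\infty$. Then $\gamma_k=c(k+1)^{-a}$ satisfies (5) almost surely, by the Borel–Cantelli lemma. For normalized LMS with a stationary Gram matrix no moment is needed, since one may apply the theorem to $\phi_k/(1+\|\phi_k\|^2)^{1/2}$.

*Remark 3:* For constant step-size, (6) reads $\sum|\phi_k^*x|^2=\infty$ for all $x\ne0$. No identification method can do with less. If the sum is finite for some $x\neq0$, then two parameters differing by $x$ produce equivalent observation laws under independent Gaussian noise, given the regressors.

For recurrent signals, (6) separates into a rank condition and a scalar condition.

**Corollary 1:** Let $S$ be a conservative ergodic measure-preserving map of a $\sigma$-finite space $(\Xi,\pi)$. Let $\phi\in L^2(\pi;H)$ and $\phi_k=\phi(S^k\xi)$, where the law of $\xi$ is absolutely continuous with respect to $\pi$. Put $R=\int\phi\phi^*d\pi$ and let $\mu\in\mathcal M$. Then almost surely, for every $\mu$-admissible $\gamma$, LMS is stable if and only if

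$$R\text{ is injective}\qquad\text{and}\qquad\sum_k\mu_k\|\phi_k\|^2=\infty.$$

*Proof:* The image of $\pi$ under the Gram map satisfies (7), and both conditions are clearly necessary for (6). Suppose $R$ is injective. Hopf's ratio ergodic theorem [17] gives, almost surely,

$$\frac{\sum_{k<n}|\phi_k^*x|^2}{\sum_{k<n}\|\phi_k\|^2}\to\frac{x^*Rx}{\operatorname{tr}R}$$

for all $x$ in a countable dense set. By equicontinuity this holds for all $x$. Since $\mu_k$ is nonincreasing, summation by parts shows that $\sum\mu_k\|\phi_k\|^2=\infty$ implies (6). Now apply Theorem 2. $\square$

When $\pi$ is a probability measure and $R\ne0$, the scalar condition is automatic. When $\pi$ is infinite, as for a null recurrent chain, it limits how fast the step-size may decrease.

## III. APPLICATIONS

### A. Estimation in Noise

Suppose that

$$y_k=\phi_k^*x^\circ+v_k \tag{11}$$

for an unknown $x^\circ\in H$. We say that LMS *converges globally* along a sample path if $\|x_n-x^\circ\|\to0$ for every initial time and every initial value. We make the following assumption.

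**A1)** There is a filtration $\{\mathcal F_k\}$ such that $\phi_k$, $\gamma_k$, and $v_{k-1}$ are $\mathcal F_k$-measurable and

$$E[v_k\mid\mathcal F_k]=0,\qquad E[|v_k|^2\mid\mathcal F_k]\le\sigma^2,\qquad\sum_k\gamma_k^2\|\phi_k\|^2<\infty\quad\text{a.s.}$$

The regressors may depend on past noise.

**Theorem 3:** Let $\{\phi_k\}$ be Gram-homogeneous, let $\mu\in\mathcal M$, and let $\gamma$ be almost surely $\mu$-admissible. Under A1), for almost every sample path, LMS converges globally if and only if (6) holds.

### B. Kernel LMS Driven by a Random Walk

Let $\kappa$ be a real continuous positive definite function on $\mathbb R^m$ with $\kappa(0)=1$ and $\int\kappa^2<\infty$. The Gaussian kernel is an example. Let $H$ be the associated reproducing kernel space, and put $\phi_k=\kappa(\cdot-u_k)$, so that $\phi_k^*x=x(u_k)$.

The input $\{u_k\}$ starts at zero and has independent increments with characteristic function $e^{-|\xi|^\alpha}$, where $0<\alpha\le2$. The case $\alpha=2$ is the Gaussian random walk.

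**Theorem 4:** In this setting, consider step-sizes $\gamma=\mu\in\mathcal M$ with $\mu_0\le1$.

a) LMS is almost surely stable if

$$\sum_{k\ge1}\mu_kk^{-m/\alpha}=\infty, \tag{12}$$

and is almost surely not stable otherwise.

b) Let the $v_k$ in (11) be i.i.d. $N(0,\sigma^2)$ with $\sigma>0$, independent of the walk. Some such $\mu$ gives almost sure global convergence if and only if $m=1$ and $\alpha=2$. In that case

$$\mu_k=\frac1{\sqrt{k+3}\,\log(k+3)} \tag{13}$$

does so, whereas no sequence $c(k+1)^{-a}$ with $0<c\le1$ and $0\le a\le1$ does.

Part b) uses the borderline case of (12). A criterion that was sharp only in the exponent of $k$ would not decide it.

### C. Harmonic Regressors

Let $\varsigma$ be a probability measure on the circle. Take $H$ to be the complex space $L^2(\varsigma)$, and let $\phi_k(\lambda)=e^{ik\lambda}$. For a finite measure $\rho$ on the circle, put $\hat\rho(k)=\int e^{-ik\lambda}d\rho$ and define its energy by

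$$\mathcal I_\mu(\rho)=\sum_{k\in\mathbb Z}\mu_k|\hat\rho(k)|^2.$$

**Theorem 5:** Let $\gamma=\mu\in\mathcal M$ with $\mu_0\le1$. Then LMS is stable if and only if there is no nonzero measure $\rho$ with $0\le\rho\le\varsigma$ and $\mathcal I_\mu(\rho)<\infty$.

For constant $\mu$, finite energy means a square-integrable density, so the condition says that $\varsigma$ is singular. This recovers the singular case of [11]. The Lebesgue case of [11] is absent because (3) requires convergence from every initial time.

For $\mu_k=(k+1)^{-a}$ with $0<a<1$, finiteness of $\mathcal I_\mu$ is equivalent to finiteness of the Riesz energy of order $1-a$ [18]. The middle-third Cantor measure has finite Riesz energy of every order below $\log2/\log3$. Its support carries no nonzero measure with finite energy of that order or higher [19, Ch. 8]. This gives the threshold stated in Section I.

## IV. PROOF OF THEOREMS 1–5

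### A. Proof of Theorem 1

**Lemma 1:** Let $\mu\in\mathcal M$.

a) The kernel $g_i+g_j-g_{i-j}-g_0$ is positive semidefinite on $\mathbb Z$. For each $m\ge0$, the kernel $g_i+g_j-g_{i-j}-g_m$ is positive semidefinite on $\{m,m+1,\ldots\}$.

b) For Hermitian matrices, $Z\preceq Z'$ implies $[\mu]\circ Z\preceq[\mu]\circ Z'$. Moreover, $\|g_0[\mu]\circ Z\|\le\|Z\|$.

c) There is a $\sigma$-finite measure $\nu$ on $[-\pi,\pi]$ such that

$$g_k=g_0+\int|e^{ik\theta}-1|^2\nu(d\theta),\qquad k\in\mathbb Z. \tag{14}$$

*Proof:* By concavity,

$$g_k=g_0+a_\infty|k|+\sum_{l\ge1}a_l\min(|k|,l),$$

where $a_l=2g_l-g_{l-1}-g_{l+1}\ge0$ and $a_\infty=\lim(g_{k+1}-g_k)\ge0$.

Fix $l$. Put $h(k)=\min(|k|,l)$ and $\chi_i=1_{[i,i+l)}-1_{[0,l)}\in\ell^2(\mathbb Z)$. Then $\|\chi_i-\chi_j\|^2=2h(i-j)$ and $\chi_0=0$, so

$$\langle\chi_i,\chi_j\rangle=h(i)+h(j)-h(i-j).$$

All $\chi_i$ with $i\ge m$ equal $-1$ on the $h(m)$ integers in $[0,\min(m,l))$. Deleting these coordinates subtracts $h(m)$ from the inner products and leaves a Gram kernel. This proves a) for $h$. Letting $l\to\infty$ proves it for $|k|$, and constants contribute zero. Summing proves a).

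Part c) follows from the same decomposition and Parseval's identities

$$2h(k)=\frac1{2\pi}\int|e^{ik\theta}-1|^2\Big|\sum_{j=0}^{l-1}e^{ij\theta}\Big|^2d\theta,\qquad|k|=\frac1{2\pi}\int\frac{|e^{ik\theta}-1|^2}{|e^{i\theta}-1|^2}\,d\theta.$$

Finally, $\mu_k$ is positive, nonincreasing, and convex for $k\ge0$. Hence

$$\mu_k=\lim_j\mu_j+\sum_{l\ge1}w_l(l-|k|)_+,\qquad w_l=\mu_{l-1}-2\mu_l+\mu_{l+1}\ge0.$$

Since $(l-|i-j|)_+=\langle1_{[i,i+l)},1_{[j,j+l)}\rangle$, we have $[\mu]\succeq0$. The first claim in b) is now the Schur product theorem. The second follows by applying it to $-\|Z\|I\preceq Z\preceq\|Z\|I$, because $g_0[\mu]$ has unit diagonal. $\square$

For an $n\times n$ matrix $A$, put

$$\mathcal D(A)=A^*([g]\circ A)+([g]\circ A)^*A-[g]\circ(A^*A).$$

Its entries are

$$\mathcal D(A)_{sr}=\sum_t\overline{A_{ts}}\,(g_{t-s}+g_{t-r}-g_{s-r})\,A_{tr}. \tag{15}$$

By Lemma 1a), $\mathcal D(A)\succeq0$ for every $A$.

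Write $\Phi^*\Phi=L+D+L^*$, where $L$ is strictly lower triangular and $D=\operatorname{diag}(\|\phi_t\|^2)$. We claim that

$$\mathcal D(K)\succeq K^*DK. \tag{16}$$

Fix $t$ in (15). Only regular indices $s,r\le t$ contribute. If there are any, let $m$ be the least value of $t-s$ among them. Regularity gives $\|\phi_t\|^2\le g_m$. By Lemma 1a), the kernel $g_{t-s}+g_{t-r}-g_{s-r}-\|\phi_t\|^2$ is positive semidefinite on these indices. Summing over $t$ proves (16).

Let $P$ be the diagonal projection onto the regular indices. The recursion (8) is equivalent to

$$[g]\circ K+LK=g_0P.$$

Multiply on the left by $K^*$ and add the adjoint equation. Since $K^*(L+L^*)K=X^*X-K^*DK$, the result is

$$\mathcal D(K)-K^*DK+[g]\circ(K^*K)+X^*X=g_0(K^*P+PK).$$

Discard the first two terms by (16), and take the entrywise product with $[\mu]$. Lemma 1b) gives

$$K^*K+[\mu]\circ(X^*X)\preceq g_0[\mu]\circ(K^*P+PK)\preceq2\|K\|\,I.$$

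Both terms on the left are positive semidefinite. Hence $\|K\|^2\le2\|K\|$, and both bounds in (10) follow. $\square$

### B. Proof of Theorem 2

We need four lemmas. The first three are deterministic.

**Lemma 2:** Suppose $\gamma_k\|\phi_k\|^2\le2-\eta$ for $k\ge m$, where $\eta>0$, and let

$$w_{k+1}=(I-\gamma_kF_k)w_k+\gamma_k\phi_kb_k$$

for scalars $b_k$. Then, for $n\ge m$,

$$\|w_n-\beta_\gamma(n,m)w_m\|^2\le\eta^{-1}\sum_{k=m}^{n-1}\gamma_k|b_k|^2. \tag{17}$$

If all $b_k=0$, then

$$\|w_n\|^2+\eta\sum_{k=m}^{n-1}\gamma_k|\phi_k^*w_k|^2\le\|w_m\|^2. \tag{18}$$

*Proof:* With $e_k=b_k-\phi_k^*w_k$, expansion of the square gives

$$\|w_{k+1}\|^2-\|w_k\|^2=\gamma_k\big\{2\operatorname{Re}(\overline{b_k}e_k)-(2-\gamma_k\|\phi_k\|^2)|e_k|^2\big\}.$$

This proves (18). The right side is at most $\gamma_k|b_k|^2/\eta$. Applying this bound to the solution with zero initial value proves (17). $\square$

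**Lemma 3:** Suppose that $\gamma_k\|\phi_k\|^2\le2$ for all $k$, that the $\phi_k$ span a dense subspace, and that $\beta_\gamma(n,m+1)\phi_m\to0$ for every $m$. Then (3) holds.

*Proof:* We have

$$\beta_\gamma(n,m+1)-\beta_\gamma(n,m)=\gamma_m\beta_\gamma(n,m+1)\phi_m\phi_m^*\to0$$

in operator norm. Hence $\beta_\gamma(n,k)-\beta_\gamma(n,m+1)\to0$ for all fixed $k$ and $m$, and so $\beta_\gamma(n,k)\phi_m\to0$. These operators are contractions, so the convergence extends to the closed span. $\square$

The next lemma compares LMS with weighted least squares. For an $n\times n$ matrix $Z$, define

$$(Z^\theta)_{sr}=e^{i(s-r)\theta}Z_{sr},\qquad\|Z\|_g^2=\sum_{s,r}g_{s-r}|Z_{sr}|^2.$$

The map $Z\mapsto Z^\theta$ is conjugation by a diagonal unitary matrix. It therefore preserves products, adjoints, and both norms $\|\cdot\|$ and $\|\cdot\|_2$. By (14),

$$\|Z\|_g^2=g_0\|Z\|_2^2+\int\|Z^\theta-Z\|_2^2\,\nu(d\theta). \tag{19}$$

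**Lemma 4:** In the setting of Theorem 1, put

$$J=\sum_{s=0}^{n-1}\min_b\Big\{\|\phi_s-\Phi b\|^2+\sum_{t=0}^{n-1}g_{t-s}|b_t|^2\Big\}, \tag{20}$$

$$\Delta=J+\int\min\{\mu_0J,\|K^\theta-K\|_2^2\}\,\nu(d\theta).$$

There is an absolute constant $C_0$ such that

$$\|X\|_2^2\le2\|\Phi\|_2J^{1/2}+C_0\|\Phi\|_2^{3/2}\Delta^{1/4}. \tag{21}$$

*Proof:* Let column $s$ of $B$ be the $s$th minimizer in (20), and put $A=I-B$. Then

$$J=\|\Phi A\|_2^2+\|B\|_g^2,\qquad\|B\|_2^2\le\mu_0J. \tag{22}$$

The normal equations are $[g]\circ B=\Phi^*\Phi A$, that is,

$$[g]\circ A+\Phi^*\Phi A=g_0I.$$

Multiply on the left by $A^*$, add the adjoint equation, and use $\mathcal D(A)\succeq0$. This gives $[g]\circ(A^*A)\preceq g_0(A+A^*)$. Lemma 1b) then gives $\|A\|^2\le2\|A\|$. In particular, $\|B\|\le3$.

Put $C=BK$, so that $X=\Phi AK+\Phi C$. By (18), $\|X_s\|\le\|\phi_s\|$, and hence $\|X\|_2\le\|\Phi\|_2$. Using $\|K\|\le2$ and cyclicity of the trace, we obtain

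$$\begin{aligned}\|X\|_2^2&=\operatorname{tr}(X^*\Phi AK)+\operatorname{tr}(CX^*\Phi)\\&\le2\|\Phi\|_2J^{1/2}+\|\Phi\|_2\,\|XC^*\|_2.\end{aligned} \tag{23}$$

Set $W=X^*X$ and $Z=C^*C$. The second bound in (10) yields

$$\sum_{s,r}\mu_{s-r}|W_{sr}|^2=\operatorname{tr}\{([\mu]\circ W)W\}\le4\operatorname{tr}W\le4\|\Phi\|_2^2. \tag{24}$$

Since $\mu_kg_k=1$, the Cauchy–Schwarz inequality now gives

$$\|XC^*\|_2^2=\operatorname{tr}(WZ)\le2\|\Phi\|_2\|Z\|_g. \tag{25}$$

It remains to estimate $\|Z\|_g$. As $\|C\|\le6$,

$$\|Z\|_2\le12\|B\|_2,\qquad\|Z^\theta-Z\|_2\le12\|C^\theta-C\|_2.$$

Also $C^\theta-C=(B^\theta-B)K^\theta+B(K^\theta-K)$. The last product can be bounded either by $4\|B\|_2$ or by $3\|K^\theta-K\|_2$. Thus

$$\|C^\theta-C\|_2\le2\|B^\theta-B\|_2+4\min\{\|B\|_2,\|K^\theta-K\|_2\}.$$

Substituting into (19) and using (22), we find that $\|Z\|_g^2$ is at most an absolute constant times $\Delta$. Together with (23) and (25), this proves (21). $\square$

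**Lemma 5:** Let $\{\phi_k\}$ be Gram-homogeneous and let $\mu\in\mathcal M$. Then $Y_j\to0$ almost surely on the event that (6) holds and $\mu_k\|\phi_k\|^2\le1$ for all $k\ge0$.

*Proof:* Every array in $\Gamma$ is the Gram array of some sequence of vectors. The scalar quantities used below are Borel functions of this array alone, so they can be integrated against $Q$. Put $r_0=\int G_{00}\,dQ$.

*Step 1: The least squares residual vanishes under (6).* Define

$$\begin{aligned}q_j&=\min_b\Big\{\Big\|\phi_0-\sum_{t=0}^jb_t\phi_t\Big\|^2+\sum_{t=0}^jg_t|b_t|^2\Big\}\\&=\phi_0^*\Big(I+\sum_{t=0}^j\mu_tF_t\Big)^{-1}\phi_0.\end{aligned}$$

These numbers are bounded by $G_{00}$ and decrease to a limit $q$. We claim that (6) implies $q\circ T^s=0$ for every $s$.

Put $\Sigma_n=\sum_{t=s}^n\mu_{t-s}F_t$ and $z_n=(I+\Sigma_n)^{-1}\phi_s$. Then

$$\|z_n\|^2+z_n^*\Sigma_nz_n=\phi_s^*z_n\le\|\phi_s\|^2.$$

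Any weak limit point $z$ of $\{z_n\}$ satisfies $z^*\Sigma_mz\le\|\phi_s\|^2$ for every $m$. Since $\mu_{t-s}\ge\mu_t$, condition (6) forces $z=0$. Therefore $q\circ T^s=\lim\phi_s^*z_n=0$.

*Step 2: Restriction to an invariant set.* Let

$$\Gamma_0=\Big\{G:\ \sum_kG_{kk}=\infty,\ \ q(T^sG)=0\text{ for all large }s\Big\}.$$

Then $T^{-1}\Gamma_0=\Gamma_0$. By Step 1, the Gram array of every path satisfying (6) belongs to $\Gamma_0$.

We show that $q=0$ holds $Q$-almost everywhere on $\Gamma_0$. Let $V$ be the subset of $\Gamma_0$ on which $q>0$ and $q\circ T^s=0$ for all $s\ge1$. The sets $T^{-k}V$, $k\ge0$, are disjoint. By invariance,

$$\int_V\sum_{k=0}^nG_{kk}\,dQ=\sum_{k=0}^n\int(1_V\circ T^{n-k})\,G_{nn}\,dQ\le r_0.$$

The sum on the left diverges on $V$, so $Q(V)=0$. Since $\Gamma_0\cap\{q>0\}\subset\bigcup_kT^{-k}V$, the assertion follows.

From now on all $Q$-integrals are over $\Gamma_0$. The restriction of $Q$ to this set is invariant. It is also $\sigma$-finite, because the sets $\{G_{kk}>1/l\}$ have finite measure and cover $\Gamma_0$.

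Restricting the $s$th minimization in (20) to indices $t\ge s$ gives $J\le\sum_sq_{n-1-s}\circ T^s$. Hence, by dominated convergence,

$$\epsilon_n\triangleq\frac1n\int J\,dQ\le\frac1n\sum_{j<n}\int q_j\,dQ\to0. \tag{26}$$

*Step 3: A bound on $K^\theta-K$ that is uniform in $n$.* Let

$$\Lambda_j=\{\mu_tG_{tt}\le1\text{ for }0\le t\le j\},\qquad\Lambda_\infty=\bigcap_j\Lambda_j.$$

Since $g_j|c_j|^2=\mu_j|\phi_j^*Y_{j-1}|^2$, inequality (18) gives

$$\sum_{j\ge1}1_{\Lambda_j}g_j|c_j|^2\le G_{00}. \tag{27}$$

Define

$$\psi(\theta)=\sum_{j\ge1}|e^{ij\theta}-1|^2\int1_{\Lambda_j}|c_j|^2\,dQ.$$

By (14) and (27), $\int\psi\,d\nu\le r_0$. Moreover, $|K_{s+j,s}|^2\le(1_{\Lambda_j}|c_j|^2)\circ T^s$, so

$$\frac1n\int\|K^\theta-K\|_2^2\,dQ\le\psi(\theta).$$

Tonelli's theorem, (26), and dominated convergence now give

$$\delta_n\triangleq\frac1n\int\Delta\,dQ\le\epsilon_n+\int\min\{\mu_0\epsilon_n,\psi(\theta)\}\,\nu(d\theta)\to0. \tag{28}$$

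*Step 4: Conclusion.* We have $\int\|\Phi\|_2^2\,dQ\le nr_0$. Integrating (21) and applying Hölder's inequality gives

$$\frac1n\int\|X\|_2^2\,dQ\le2(r_0\epsilon_n)^{1/2}+C_0r_0^{3/4}\delta_n^{1/4}\to0.$$

On the other hand, $\|Y_j\|$ is nonincreasing on $\Lambda_\infty$. By invariance,

$$\frac1n\int\|X\|_2^2\,dQ=\frac1n\sum_{j<n}\int1_{\Lambda_j}\|Y_j\|^2\,dQ\ge\int_{\Lambda_\infty}\lim_j\|Y_j\|^2\,dQ.$$

Thus $\|Y_j\|\to0$ holds $Q$-almost everywhere on $\Gamma_0\cap\Lambda_\infty$. The absolute continuity in (7) completes the proof. $\square$

We can now prove Theorem 2.

*Necessity:* Suppose that (6) fails for some $x\ne0$. By (5), $\sum\gamma_k|\phi_k^*x|^2<\infty$. The constant sequence $w_k=x$ satisfies the recursion in Lemma 2 with $b_k=\phi_k^*x$. For sufficiently large $m$, (17) gives

$$\|x-\beta_\gamma(n,m)x\|\le\|x\|/2,\qquad\forall n\ge m.$$

Hence (3) fails.

*Sufficiency:* Every shifted signal $\{\phi_{m+k}\}_{k\ge0}$ is Gram-homogeneous, with the same $Q$. Every sequence $\{\mu_{m+k}/j\}_{k\ge0}$, with integers $m\ge0$ and $j\ge1$, belongs to $\mathcal M$. Apply Lemma 5 to each of these countably many pairs, and discard the union of the exceptional null sets.

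Fix a remaining path satisfying (6), and let $\gamma$ be $\mu$-admissible. By (5), there is an integer $j$ such that $\mu'_k=\mu_k/j$ satisfies $\mu'_k\|\phi_k\|^2\le1$ for all $k$. Condition (6) is unchanged by this scaling and by deleting initial terms. Lemma 5 therefore gives

$$\beta_{\mu'}(n,m+1)\phi_m\to0,\qquad\forall m\ge0.$$

Condition (6) also implies that the $\phi_k$ span a dense subspace. By Lemma 3, LMS with step-size $\mu'$ is stable.

Now let $w_{k+1}=(I-\gamma_kF_k)w_k$, with any initial time and initial value. By (5) and (18), $\sum\gamma_k|\phi_k^*w_k|^2<\infty$. Rewrite the recursion as

$$w_{k+1}=(I-\mu'_kF_k)w_k+\mu'_k\phi_kb_k,\qquad b_k=(1-\gamma_k/\mu'_k)\,\phi_k^*w_k.$$

Then $\sum\mu'_k|b_k|^2<\infty$, again by (5). Stability for $\mu'$ and (17) yield

$$\limsup_n\|w_n\|^2\le\sum_{k\ge m}\mu'_k|b_k|^2$$

for all large $m$. Letting $m\to\infty$ proves (3). $\square$

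### C. Proof of Theorem 3

Two runs of (1) started at time $k$ differ by $\beta_\gamma(n,k)$ applied to their initial difference. Global convergence therefore implies (3), and hence (6).

For the converse, define $w^N_N=0$ and

$$w^N_{k+1}=(I-\gamma_kF_k)w^N_k+\gamma_k\phi_kv_k.$$

Fix $\varepsilon>0$. Let $\tau$ be the first $k\ge N$ at which $\gamma_k\|\phi_k\|^2>2$ or $\sum_{i=N}^k\gamma_i^2\|\phi_i\|^2>\varepsilon^3$. By A1),

$$\|w^N_{k\wedge\tau}\|^2+\sigma^2\Big(\varepsilon^3-\sum_{i=N}^{(k\wedge\tau)-1}\gamma_i^2\|\phi_i\|^2\Big),\qquad k\ge N,$$

is a nonnegative supermartingale. The maximal inequality gives

$$P\Big(\sup_k\|w_k^N\|>\varepsilon\Big)\le\sigma^2\varepsilon+P(\tau<\infty).$$

By (5) and A1), the last probability tends to zero as $N\to\infty$. Thus $\sup_k\|w_k^N\|\to0$ in probability, and almost surely along a subsequence of $N$.

Every run started at or before time $N$ satisfies

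$$x_n-x^\circ=\beta_\gamma(n,N)(x_N-x^\circ)+w_n^N.$$

Under (6), the first term tends to zero by Theorem 2. Letting $N\to\infty$ along the subsequence finishes the proof. $\square$

### D. Proof of Theorem 4

Put $\varrho=m/\alpha$, and note that $\varrho\ge1/2$. The density of $u_k$ is $k^{-\varrho}p(k^{-1/\alpha}\,\cdot)$, where $p$ is bounded and continuous and $p(0)>0$. Hence

$$E\kappa(u_k)^2\le C_1k^{-\varrho},\qquad k\ge1, \tag{29}$$

and $P(u_k\in O)$ is asymptotic to a positive multiple of $k^{-\varrho}$ for every open ball $O$.

*Part a):* If (12) fails, then (29) shows that $x=\phi_0$ violates (6) almost surely.

Suppose that (12) holds. Fix an open ball $O$ and put $N_n=\sum_{k\le n}\mu_k1\{u_k\in O\}$. Then $EN_n\to\infty$. Independence of the increments and $\mu_{j+l}\le\mu_l$ give, for large $n$,

$$EN_n^2\le2\,EN_n\sum_{l=0}^n\mu_lP(u_l\in O-O)\le C_2(EN_n)^2.$$

The Paley–Zygmund inequality shows that $P(N_n\to\infty)>0$. This event is invariant under finite permutations of the increments, so it has probability one by the Hewitt–Savage law.

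Apply this to all balls with rational center and radius. A nonzero $x\in H$ is continuous, so $|x|$ is bounded away from zero on one of them. Thus (6) holds almost surely, and Theorem 2 proves a).

*Part b):* We first show that almost sure global convergence requires

$$n\mu_n^2\to0. \tag{30}$$

Suppose that (30) fails. Choose $\delta>0$ so small that $4C_1\sqrt\delta\le1/16$ and $\ell\triangleq\lceil\delta\mu_n^{-2}\rceil\le n/2$ for infinitely many $n$. Fix such an $n$.

Concavity gives $\mu_t\le2\mu_n$ for $n/2\le t\le n$. For $n-\ell\le k<n$, apply (17) to the constant sequence $\phi_k$. By (29),

$$\begin{aligned}E\|\beta_\mu(n,k+1)\phi_k-\phi_k\|^2&\le\sum_{t=k+1}^{n-1}\mu_tE\kappa(u_t-u_k)^2\\&\le4C_1\mu_n\sqrt{\ell-1}\le\tfrac1{16}.\end{aligned}$$

Since $\|\phi_k\|=1$, each vector $\beta_\mu(n,k+1)\phi_k$ has norm below $1/2$ with probability at most $1/4$. With probability at least $1/2$, therefore, at least half of these $\ell$ vectors have norm at least $1/2$. On that event,

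$$V_n\triangleq\sigma^2\sum_{k<n}\mu_k^2\|\beta_\mu(n,k+1)\phi_k\|^2\ge\sigma^2\delta/8.$$

Start the algorithm at $x_0=x^\circ$. Given the walk, $x_n-x^\circ$ is a centered Gaussian vector with mean square $V_n$ and fourth moment at most $3V_n^2$. The Paley–Zygmund inequality gives

$$P\big(\|x_n-x^\circ\|^2\ge\sigma^2\delta/16\big)\ge1/24$$

for infinitely many $n$. This excludes almost sure convergence, so (30) is necessary.

Global convergence also implies stability, and hence (12). Conditions (12) and (30) can hold together only if $\varrho\le1/2$, that is, only if $m=1$ and $\alpha=2$. In that case (12) excludes the powers with $a>1/2$, and (30) excludes those with $a\le1/2$.

Finally, (13) belongs to $\mathcal M$, because $\sqrt t\log t$ is increasing and concave for $t\ge1$. It satisfies $\mu_0\le1$, (12), and $\sum\mu_k^2<\infty$. Theorem 3 therefore gives almost sure global convergence. $\square$

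### E. Proof of Theorem 5

Suppose $\rho=f\varsigma$ is nonzero, $0\le f\le1$, and $\mathcal I_\mu(\rho)<\infty$. Since $\phi_k^*f=\hat\rho(k)$, condition (6) fails, and LMS is not stable.

Conversely, suppose that no such $\rho$ exists. We show that $Y_j\to0$. Every index is regular, and

$$X_s(\lambda)=e^{is\lambda}Y_{n-1-s}(\lambda).$$

Applying $\|K\|\le2$ to the row vector $(e^{it\lambda})_{t<n}$ gives

$$0\le f_n(\lambda)\triangleq\frac1n\sum_{j<n}|Y_j(\lambda)|^2\le4.$$

Let $f$ be a weak-* limit of a subsequence of $\{f_n\}$ in $L^\infty(\varsigma)$, and put $\rho=f\varsigma$. Its total mass is $\lim\|Y_j\|^2$.

By (27), $\|Y_j-Y_{j-1}\|=|c_j|\to0$. Thus, for each fixed $l\in\mathbb Z$, along the subsequence,

$$\frac1n\sum_{s:\,0\le s,\,s+l<n}X_{s+l}^*X_s\to\hat\rho(l).$$

The Cauchy–Schwarz inequality, (24), and Fatou's lemma give $\mathcal I_\mu(\rho)\le4$. Since $0\le\rho/4\le\varsigma$, the hypothesis forces $\rho=0$. Hence $Y_j\to0$.

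For fixed $m$, concavity gives $g_k\le g_{m+k}\le(1+g_m/g_0)g_k$ for $k\ge0$. The shifted step-sizes therefore define an equivalent energy, and the same argument shows that $\beta_\mu(n,m+1)\phi_m\to0$ for every $m$.

Moreover, $Y_j\to0$ places $\phi_0$ in the closed span of $\phi_1,\phi_2,\ldots$. That span is then invariant under multiplication by $e^{-i\lambda}$, so it contains all trigonometric polynomials and equals $H$. Lemma 3 completes the proof. $\square$

## V. CONCLUDING REMARKS

The results can be summarized as follows.

1) For Gram-homogeneous signals and step-sizes satisfying (5) with $\mu\in\mathcal M$, finite weighted energy in some direction is almost surely the only obstruction to stability of LMS. Under A1), the same condition decides global convergence in noise.

2) The criterion determines how quickly the step-size may decrease when excitation is not persistent. It becomes a scalar divergence condition for recurrent signals of full rank, an integral test for stable random walks, and an energy condition for harmonic signals.

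3) The inequalities (10) and (21) hold for arbitrary deterministic signals, with constants independent of the dimension. Homogeneity is used only to pass from an average over restart times to a single run.

We have not determined whether Theorem 2 remains true for every nonincreasing step-size sequence. The case of a constant step-size with infinitely many expansive updates, which [1] treats under mixing in finite dimension, is also outside the present theorem.

## REFERENCES

[1] L. Guo, L. Ljung, and G.-J. Wang, "Necessary and sufficient conditions for stability of LMS," *IEEE Trans. Automat. Contr.*, vol. 42, no. 6, 1997.

[2] L. Guo, "Stability of recursive stochastic tracking algorithms," *SIAM J. Contr. Optim.*, vol. 32, pp. 1195–1225, 1994.

[3] A. Durmus, E. Moulines, A. Naumov, S. Samsonov, and H.-T. Wai, "On the stability of random matrix product with Markovian noise: Application to linear stochastic approximation and TD learning," arXiv:2102.00185, 2021.

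[4] X. Li and W. B. Wu, "Gaussian limits for SGD without stationary moments," arXiv:2610.05599, 2026.

[5] R. R. Bitmead and B. D. O. Anderson, "Lyapunov techniques for the exponential stability of linear difference equations with random coefficients," *IEEE Trans. Automat. Contr.*, vol. AC-25, pp. 782–787, 1980.

[6] H.-F. Chen and L. Guo, *Identification and Stochastic Adaptive Control*. Boston, MA: Birkhäuser, 1991.

[7] N. Barabanov and R. Ortega, "On global asymptotic stability of $\dot x=-\phi(t)\phi^\top(t)x$ with $\phi$ not persistently exciting," *Syst. Contr. Lett.*, vol. 109, 2017.

[8] W. Liu, P. P. Pokharel, and J. C. Príncipe, "The kernel least-mean-square algorithm," *IEEE Trans. Signal Process.*, vol. 56, 2008.

[9] Y. Ying and M. Pontil, "Online gradient descent learning algorithms," *Found. Comput. Math.*, vol. 8, 2008.

[10] Y. Chen, T. Li, and X. Zhang, "Online regularized statistical learning in reproducing kernel Hilbert space with non-stationary data," arXiv:2404.03211.

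[11] S. Kwapień and J. Mycielski, "On the Kaczmarz algorithm of approximation in infinite-dimensional spaces," *Studia Math.*, vol. 148, pp. 75–86, 2001.

[12] H. Jeong, P. E. T. Jorgensen, H.-K. Kwon, and M.-S. Song, "Infinite-dimensional operator/block Kaczmarz algorithms: Regret bounds and $\lambda$-effectiveness," arXiv:2511.07604, 2025.

[13] R. Haller and R. Szwarc, "Kaczmarz algorithm in Hilbert space," *Studia Math.*, vol. 169, 2005.

[14] B. Hassibi, A. H. Sayed, and T. Kailath, "$H^\infty$ optimality of the LMS algorithm," *IEEE Trans. Signal Process.*, vol. 44, 1996.

[15] C. Berg, J. P. R. Christensen, and P. Ressel, *Harmonic Analysis on Semigroups*. New York: Springer, 1984.

[16] F. Cipriani and J.-L. Sauvageot, "Derivations as square roots of Dirichlet forms," *J. Funct. Anal.*, vol. 201, 2003.

[17] J. Aaronson, *An Introduction to Infinite Ergodic Theory*. Providence, RI: Amer. Math. Soc., 1997.

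[18] J.-P. Kahane and R. Salem, *Ensembles parfaits et séries trigonométriques*. Paris: Hermann, 1963.

[19] P. Mattila, *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge, U.K.: Cambridge Univ. Press, 1995.
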